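# Cascades of Linear Consensus Updates Cannot Average over All Weighted Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-sum averages over any strongly connected directed network, but it uses a division. The method of balancing weights avoids the division by feeding one linear iteration into the coefficients of another, but its initialization needs global information. We show that adding more such iterations cannot remove this need. We consider finite cascades of time-invariant linear iterations. The matrix of each iteration may depend arbitrarily on local degrees and polynomially on the limits of earlier, data-independent iterations. We assume that each iteration converges, has spectral radius at most one, and has $1$ at most as a simple eigenvalue. On weighted networks with all degrees in $\{1,2\}$, every such cascade has worst-case error at least $1/2$ on binary data, which is the error of ignoring the data. For scale-invariant algorithms the same holds on unweighted graphs of unbounded degree. Conversely, one quadratic recursion recovers the geometric rate of push-sum with no division by a variable and no global information.

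## I. Introduction

Consider $n$ agents that communicate over a directed network and wish to solve

$$\min_{x}\ \sum_{i=1}^n f_i(x), \tag{P1}$$

where only agent $i$ knows $f_i$. Averaging enters this problem twice. It is the special case $f_i(x)=(x-u_i)^2/2$, and it is the only step of the Alternating Direction Method of Multipliers (ADMM) that requires communication.

The standard averaging method for directed networks is push-sum [1], [2]. It runs two linear iterations and divides one by the other. The ADMM algorithms in [3], [4] are built on such ratios. Rokade and Kalaimani [5] proposed an ADMM with *linear updates*, whose averaging step uses only additions and multiplications. A first linear iteration computes the balancing weights of [6], and a second, with these weights as coefficients, mixes the data. Weight balancing is also used in [7].

Avoiding the division has so far had a price. In [5], [6] the initial weights must be at most $(1/d_*^{\rm out})^{2\,{\rm diam}+1}$, which involves the largest out-degree and the diameter of the whole network. The linear surplus algorithm of Cai and Ishii [8] needs a gain below a bound that depends on the network, and they suggest computing the bound offline. Push-Pull [9] has a similar condition on its step size.

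One might hope that further linear iterations could compute the missing constant. They can do a good deal: they can spread information through the network, solve linear equations, and even divide by any positive quantity with a known upper bound. We prove that, under the usual spectral condition for consensus iterations, no finite number of them suffices on weighted networks.

Our setting differs from the closest negative results in the following ways.

- Hendrickx and Tsitsiklis [10] show that anonymous agents who do not know their out-degree cannot average. Our agents know their in- and out-degrees, so push-sum works for them. The obstruction lies in the arithmetic.
- Tegling, Bamieh and Sandberg [11] show that certain higher-order consensus laws with fixed gains become unstable as the network grows. Our gains are computed from the whole network, by any number of earlier iterations.
- Olshevsky and Tsitsiklis [12] bound the speed of a class of averaging algorithms. We allow unlimited time and bound the accuracy of the limit.

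We use graph coverings and fibrations, which are standard tools for anonymous networks [13], [14]. The linear equation that recovers class sizes from out-degrees also appears in that literature, e.g., [15].

The contributions are as follows.

- We define algorithms with linear updates of arbitrary depth. Under Assumption 1 (stability and an at most simple eigenvalue $1$), none has worst-case error below $1/2$ on weighted networks with degrees in $\{1,2\}$. For scale-invariant algorithms, such as the averaging scheme of [5], this also holds on unweighted graphs (Theorem 1).
- In the same settings, no such algorithm computes usable balancing weights on all networks (Corollary 1).
- If degrees are used only to normalize sums, the simplicity assumption can be dropped (Proposition 1).
- A single quadratic recursion removes the obstruction (Theorem 2).

Section II describes the networks and Section III the algorithms. Section IV states the results and outlines the main proof. Section V gives examples and Section VI concludes. All proofs are in the appendix.

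**Notation:** $\mathbf 1$ is the all-ones vector and $\rho(\cdot)$ is the spectral radius. The coefficient of $s^r$ in a polynomial $f$ is $[s^r]f$. Multiplicities of eigenvalues are algebraic. A positive vector or matrix has all entries positive.

## II. Problem Formulation

A *network* is a strongly connected directed graph without self-loops in which the link from $j$ to $i$ has a gain $C_{ij}>0$. We put $C_{ij}=0$ if there is no such link. The network is *unweighted* if all gains equal $1$. Let

$$d_i^{\rm in}=\sum_j C_{ij},\qquad d_i^{\rm out}=\sum_j C_{ji},\qquad D={\rm diag}(d^{\rm out}).$$

Agent $i$ knows its *type* $(d_i^{\rm in},d_i^{\rm out})$ and a private number $u_i$. In each round it broadcasts a message and receives the gain-weighted sum of the messages of its in-neighbours. It does not know the individual gains. The goal is to compute $\bar u=\mathbf 1^Tu/n$.

We use two classes of networks.

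- $\mathcal N$ consists of the networks in which every type is $(1,2)$ or $(2,1)$.
- $\mathcal U$ consists of the unweighted networks in which, for some integer $K$, every type is $(K,2K)$ or $(2K,K)$.

A negative result for either class applies to every larger class.

## III. Algorithms

**Definition 1** (*Algorithm with linear updates*). The algorithm has a fixed finite number of stages, of which the first few are *weight stages* and the rest are *data stages*. In each stage, agent $i$ runs

$$\xi_i^{k+1}=F(h_i)\,\xi_i^k+\sum_j C_{ij}H(h_i,h_j)\,\xi_j^k+g(r_i),\qquad \xi_i^0=g_0(r_i), \tag{1}$$

and keeps the limit $\xi_i^\infty$. The *weights* $h_i$ are its limits from the weight stages already completed. In a weight stage $r_i=h_i$. In a data stage $r_i$ consists of $u_i$ and all earlier limits of agent $i$. The output $o_i$ is a polynomial in $u_i$ and all limits of agent $i$.

Each stage has its own finite state dimension and its own polynomial maps $F,H,g,g_0$. The coefficients of all these polynomials are arbitrary real functions of the type of $i$ and, for $H$, of the type of $j$. They depend on nothing else.

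The algorithm is *scale-invariant* if multiplying all degrees by $K>0$ divides $H$ by $K$ and leaves $F,g,g_0$ and the output polynomial unchanged.

For a complex matrix $Z$, let $M(Z,h)$ be the block matrix with blocks

$$M(Z,h)_{ij}=\delta_{ij}F(h_i)+Z_{ij}H(h_i,h_j).$$

The iteration matrix of (1) is $M(C,h)$.

**Assumption 1.** On every network of the class considered, and for every $u\in\{0,1\}^n$, the iterates of each stage converge. Moreover $\rho(M(C,h))\le1$, and $1$ is either not an eigenvalue of $M(C,h)$ or a simple one.

This is the usual spectral condition in consensus, see [16] and [8, Proposition 2]. The matrices may have negative entries.

The averaging scheme of [5] has two stages. In terms of $y_i=d_i^{\rm out}w_i$ and $P=(I+CD^{-1})/2$, they are

$$y^{k+1}=Py^k,\quad y^0=\kappa\mathbf 1;\qquad \zeta^{k+1}=W\zeta^k,\quad \zeta^0=u, \tag{2}$$

where $W=I-(D-C)\,{\rm diag}(w^\infty)$. For a fixed $\kappa$ this scheme is scale-invariant. In [5], $\kappa$ is chosen using global information.

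Another admissible stage is $\xi_i^{k+1}=(1-v_i)\xi_i^k+g_i$, where $v_i$ is a scalar weight. If $0<v_i\le1$, it computes $g_i/v_i$. Thus Definition 1 already permits division by positive weights that have a known upper bound.

*Remark 1.* Definition 1 lets each stage use the exact limits of the earlier ones. In [5] the two iterations are interleaved, but the data iteration is restarted in each ADMM step while the weights keep converging. Hence (2) describes its late ADMM steps. Algorithms that rely on the transient behaviour of their weights are outside our definition.

## IV. Main Result

**Theorem 1.** *Consider an algorithm with linear updates, and suppose that one of the following holds.*

*(a) It satisfies Assumption 1 on $\mathcal N$.*

*(b) It is scale-invariant and satisfies Assumption 1 on $\mathcal U$.*

*Then for every $\epsilon>0$ there are a network in the respective class, data $u\in\{0,1\}^n$ and an agent $i$ such that*

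$$|o_i-\bar u|\ge \tfrac12-\epsilon .$$

The constant is best possible, since the output $o_i=1/2$ has error at most $1/2$.

**Corollary 1.** *In either setting of Theorem 1, the algorithm cannot do any of the following on all networks of the class.*

1. *Produce weights $w$ such that the powers of $I-(D-C)\,{\rm diag}(w)$ converge to $\mathbf 1\mathbf 1^T/n$. In setting (b) the produced quantities are $d_i^{\rm out}w_i$.*
2. *Produce weights $v_i$ with $0<v_i\le 1/n$.*
3. *Solve (P1) for all $f_i(x)=(x-u_i)^2/2$ with $u_i\in\{0,1\}$.*

By the first item, the global initialization in [5], [6] cannot be replaced by further stages that satisfy Assumption 1.

For a smaller class of algorithms, which still contains (2), the simplicity assumption is unnecessary.

**Proposition 1.** *Suppose that in each stage $H=H_0/d_i^{\rm in}+H_1/d_j^{\rm out}$, and that $H_0,H_1,F,g,g_0$ and the output polynomial do not depend on the degrees. Suppose that on all unweighted complete bipartite graphs each stage converges for binary data and has spectral radius at most one. Then the conclusion of Theorem 1 holds on these graphs.*

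We next show that the obstruction disappears once a variable may be multiplied by itself in its own update. Push-sum computes

$$z^{k+1}=Pz^k,\qquad y^{k+1}=Py^k,\qquad z^0=u,\quad y^0=\mathbf 1.$$

Its error $e_k=\max_i|z_i^k/y_i^k-\bar u|$ decays geometrically. We replace the ratio by

$$x_i^{k+1}=x_i^k+v_i^k\,(z_i^k-y_i^kx_i^k),\qquad x_i^0=u_i,\quad v_i^0=1. \tag{3}$$

**Theorem 2.**

*(a) Let $v_i^{k+1}=v_i^k(2-v_i^ky_i^k)$. On every network with all degrees in $[1,2]$,*

$$|x_i^{k+1}-\bar u|\le\tfrac12|x_i^k-\bar u|+\tfrac32e_k\qquad\text{for all }k\ge0.$$

*(b) Let $v_i^{k+1}=v_i^k+\tau_k(1-v_i^ky_i^k)$, where $\tau_0=1/2$ and $\tau_{k+1}=\tau_k-\tau_k^2$. On every network, $|x_i^k-\bar u|=O(\lambda^k)$ for each $\lambda\in(0,1)$ such that $e_k=O(\lambda^k)$.*

The rule in (a) is the classical Newton iteration for a reciprocal. Part (b) makes no claim about the size of the transient.

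**Outline of the proof of Theorem 1.** The limit of a stage is a polynomial in earlier limits divided by one coefficient of its characteristic polynomial (Lemma 1). The average has the number of agents in its denominator. We show that stability keeps this denominator from ever appearing.

For Proposition 1 this is quick. All matrices are Laurent polynomials in the ratio of the sizes of the two sides. Stability bounds their characteristic polynomials, and a Laurent polynomial that is bounded on the positive axis is constant. This argument fails for Theorem 1, because agents who may use their degrees freely can read off that ratio.

We therefore keep the degrees fixed and join four copies of a suitable network in a weakly coupled ring, with small parameters $t=(t_1,\dots,t_4)$. Proposition 2 in Appendix D shows that every limit has the form

$$\frac{\text{a rational function that is regular at }t=0}{\text{a monomial in }t}. \tag{4}$$

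The weights can be unbounded as $t\to0$, so a later stage might use them to strengthen the weak links. We rule this out by attaching *observers*, which reproduce the weights of the ring and are coupled to each other by independent gains. A factorization argument and a symmetry of the ring then identify each new denominator.

Finally, a bounded function of the form (4) has a limit at $t=0$, whereas the average on our ring can approach both $0$ and $1$.

## V. Examples

We illustrate the possible failures in closed form. Take the complete bipartite graph with sides of sizes $n_1,n_2$, and put $N=n_2/n_1$. Let $u=0$ on the first side and $u=1$ on the second, so that $\bar u=N/(1+N)$.

**Balancing weights.** In (2), $y^\infty$ equals $\kappa(1+N)/2$ on the first side and $\kappa(1+1/N)/2$ on the second. The matrix $W$ has the eigenvalue $1-\kappa(1+N)^2/(2N)$. For each fixed $\kappa>0$, the data stage is unstable when $N$ is large.

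**Row-stochastic consensus.** The iteration with matrix $(I+{\rm diag}(d^{\rm in})^{-1}C)/2$ is always stable. Its output is $1/2$ for every $N$.

**A stable cascade.** Run $z^{k+1}=Pz^k$ from $u$, and apply row-stochastic consensus to the limit. Both stages are stable. The output is $(1+N)/4$, which is unbounded.

**Push-sum.** On the first side $z^\infty=N/2$ and $y^\infty=(1+N)/2$. Only the final division creates the denominator $1+N$.

## VI. Conclusion

We showed that finite cascades of linear iterations satisfying Assumption 1 cannot average, even approximately, over all weighted directed networks. For scale-invariant algorithms the same holds on unweighted graphs. Within this class, global information such as that used in [5] is therefore necessary. One quadratic recursion makes both this information and the division unnecessary.

Two cases are not settled here. The first is a repeated eigenvalue $1$, outside the setting of Proposition 1. The second is that of unweighted graphs when the degrees are bounded or the algorithm is not scale-invariant. Our networks have either small gains or large degrees.

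## Appendix

### A. The limit of a stage and the proof of Proposition 1

**Lemma 1.** *Suppose that $\xi^{k+1}=M\xi^k+g$ with $\xi^0=g_0$ converges, and that $1$ has multiplicity $r\ge0$ as an eigenvalue of $M$. Then*

$$\xi^\infty=\lim_{s\downarrow0}\big((1+s)I-M\big)^{-1}(sg_0+g)
=\frac{[s^r]\ {\rm adj}\big((1+s)I-M\big)(sg_0+g)}{[s^r]\det\big((1+s)I-M\big)}. \tag{5}$$

*Proof.* The Abel mean $\hat\xi(s)=s\sum_{k\ge0}(1+s)^{-k-1}\xi^k$ tends to $\xi^\infty$ as $s\downarrow0$. It satisfies $((1+s)I-M)\hat\xi(s)=sg_0+g$. The determinant vanishes to order exactly $r$ at $s=0$. Since the limit is finite, the numerator in Cramer's rule vanishes to order at least $r$. ∎

*Proof of Proposition 1.* Use the graph and data of Section V. The iterates are constant on each side. On such vectors, the neighbour sum in (1) has coefficient $H_0+NH_1$ on the first side and $H_0+N^{-1}H_1$ on the second.

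Suppose that all earlier limits are Laurent polynomials in $N$. Then so are the coefficients of the characteristic polynomial of the current stage, restricted to these vectors. They are bounded over all rational $N>0$, because the eigenvalues lie in the closed unit disc. Hence they are constant, and (5) shows that the new limit is a Laurent polynomial.

By induction each output is a Laurent polynomial, so it is either unbounded or constant. The average $N/(1+N)$ approaches both $0$ and $1$, which gives the claim. ∎

### B. Some intermediate results

In Appendices B–E we assume (a) or (b) of Theorem 1.

Consider finitely many *nodes*, each with a prescribed type $(1,2)$ or $(2,1)$, and define $d^{\rm in}$ and $D$ from these types. A *pattern* is a nonnegative irreducible rational matrix $Q$, indexed by the nodes, such that

$$Q\mathbf 1=d^{\rm in},\qquad Q\phi=D\phi\quad\text{for some positive }\phi. \tag{6}$$

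By the Perron–Frobenius theorem, the second condition is equivalent to $p^TQ=p^TD$ for some positive $p$. Both $\phi$ and $p$ are unique up to scale and can be taken rational. Since $p^Td^{\rm in}=p^Td^{\rm out}$, both types occur. Since $d^{\rm in}\ne d^{\rm out}$, the vector $\phi$ is not constant. An example is $Q=\left(\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right)$ with $\phi=(1,2)$.

Running the algorithm on a pattern means using (1) with $C=Q$ and the prescribed types.

We shall use the standard fact that a nonnegative matrix with positive left and right eigenvectors is, up to a permutation, a direct sum of irreducible matrices.

**Lemma 2.** *For every pattern there is a network in $\mathcal N$ in case (a), or in $\mathcal U$ in case (b), with the following property. Its agents form groups of sizes proportional to $p$, and for data constant on groups, the agents of group $i$ have the iterates of node $i$. Consequently Assumption 1 holds on all patterns.*

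*Proof.* In case (a), scale $p$ to have integer entries at least $2$. Give each agent of group $i$ the total gain $Q_{ij}$, spread equally over the agents of group $j$ other than itself. Its in-degree is $d_i^{\rm in}$. An agent of group $j$ has out-degree $(p^TQ)_j/p_j=d_j^{\rm out}$. The network is strongly connected.

In case (b), choose $K$ such that all $KQ_{ij}$ and $KQ_{ij}p_i/p_j$ are integers. Scale $p$ to have integer entries larger than $2K$. Give each agent of group $i$ exactly $KQ_{ij}$ in-neighbours in group $j$, using a biregular bipartite graph for $i\ne j$ and a circulant graph for $i=j$. The degrees are $K$ times the prescribed ones.

For this graph, $D^{-1}C$ has the positive left eigenvector $d^{\rm out}$, and $\phi$ lifts to a positive right eigenvector. Hence each component is strongly connected, and we keep one. Counting links shows that its group sizes $p'$ satisfy $p'^TQ=p'^TD$, so they are proportional to $p$. Scale invariance cancels the factor $K$ in (1).

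In both cases, by induction over the stages, the iteration matrix on the pattern is the restriction of that on the network to the vectors that are constant on groups. ∎

**Lemma 3.** *Let $Q$ be a pattern and let $h$ be the weights used in some stage.*

*(i) If $|Z_{ij}|\le Q_{ij}$ for all $i,j$, then $\rho(M(Z,h))\le1$.*

*(ii) Each $I-F(h_i)$ is invertible.*

*(iii) If $M(Q,h)$ has the eigenvalue $1$, then both partial derivatives of $\chi_0(s,\theta)=\det((1+s)I-M(\theta Q,h))$ are nonzero at $(0,1)$.*

*Proof.* (i) First let $Z_{ij}=Q_{ij}\omega^{k_{ij}}$, where $\omega$ is a primitive $m$-th root of unity. Form nodes $(i,q)$ with $q\in\mathbb Z_m$, and let $(i,q)$ receive gain $Q_{ij}$ from $(j,q+k_{ij})$. Both $\phi$ and $p$ lift, so this matrix is a direct sum of patterns. Node $(i,q)$ has the weights $h_i$. On vectors of the form $(\omega^q\xi_i)$, the iteration matrix acts as $M(Z,h)$. Thus $\rho(M(Z,h))\le1$.

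By continuity the same holds whenever $|Z_{ij}|=Q_{ij}$ for all $i,j$. For such $Z$, the polynomial ${\rm tr}\,M(Z,h)^k$ is bounded by the size of the matrix, for every $k$. The maximum principle extends this bound to $|Z_{ij}|\le Q_{ij}$. A matrix whose powers have bounded traces has spectral radius at most one.

(ii) The matrix $Q\otimes(\mathbf 1_3\mathbf 1_3^T/3)$ is a pattern, and the three copies of node $i$ have the weights $h_i$. Consider vectors supported on these three copies with zero sum. On them the iteration matrix acts as two copies of $F(h_i)$. An eigenvalue $1$ of $F(h_i)$ would therefore violate Assumption 1.

(iii) The $s$-derivative is nonzero because the eigenvalue is simple. So it continues to an analytic eigenvalue $\lambda(\theta)$ near $\theta=1$, and we must show that $\lambda'(1)\ne0$. By (ii), $\chi_0(0,0)\ne0$, so $\lambda$ is not identically $1$. Write $\lambda(\theta)=1+\gamma(1-\theta)^m+\cdots$ with $\gamma\ne0$.

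If $m\ge2$, choose $|\psi|<\pi/2$ with ${\rm Re}(\gamma e^{\mathrm im\psi})>0$. For $\theta=1-\delta e^{\mathrm i\psi}$ and small $\delta>0$ we get $|\theta|<1$ and $|\lambda(\theta)|>1$. This contradicts (i). ∎

The *signature* of a pattern is the list, over the stages, of the multiplicities ($0$ or $1$) of the eigenvalue $1$. It does not depend on the data. Let $\sigma=(\sigma_1,\sigma_2,\dots)$ be the lexicographically smallest signature of any pattern.

**Lemma 4.** *Let patterns $Q_\epsilon$ on the same nodes converge to a matrix as $\epsilon\to0$. Suppose that their signatures agree with $\sigma$ before stage $l$, and that the weights used in stage $l$ converge. Suppose that $1$ has multiplicity $\sigma_l$ for the limit of the stage-$l$ matrices.*

*Then for small $\epsilon$ the signatures also agree with $\sigma$ at stage $l$. If this is a weight stage, its limit vectors converge to the first expression in (5), evaluated at the limiting $M,g,g_0$.*

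*Proof.* The multiplicity for $Q_\epsilon$ is at least $\sigma_l$ by minimality of $\sigma$. It is eventually at most $\sigma_l$ by continuity of eigenvalues. Thus (5) applies with $r=\sigma_l$, and its denominator has a nonzero limit. The coefficients of order less than $r$ in the numerator vanish for each small $\epsilon$, hence also in the limit. So the two expressions in (5) still agree in the limit. ∎

**Lemma 5.** *There is a positive pattern $Q_0$ with signature $\sigma$.*

*Proof.* Let $Q$ have signature $\sigma$, and put $Q^+_{ij}=d_i^{\rm in}p_jd_j^{\rm out}/(p^Td^{\rm out})$. Then $Q^+\mathbf 1=d^{\rm in}$ and $p^TQ^+=p^TD$. For rational $\epsilon\in(0,1)$, the matrix $(1-\epsilon)Q+\epsilon Q^+$ is a positive pattern. Apply Lemma 4 to each stage in turn and take $\epsilon$ small. ∎

### C. The ring and its observers

Fix $Q_0$ from Lemma 5, with its vector $\phi$ and its weights $h^0$. Since $\phi$ is not constant, there is a rational $\eta$ with $\eta^T\mathbf 1=0$ and $\eta^T\phi=1$. Put $E=-D\phi\,\eta^T$, so that $E\mathbf 1=0$ and $E\phi=-D\phi$.

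**The ring.** Take four copies of the nodes of $Q_0$, indexed cyclically by $\nu=1,\dots,4$. Define $Q(t)$ by its nonzero blocks

$$Q_{\nu\nu}=(1-\alpha_\nu)Q_0+(\beta_\nu-\alpha_\nu)E,\qquad Q_{\nu,\nu-1}=\alpha_\nu Q_0, \tag{7}$$

where

$$\alpha=\Big(a,\ \frac{ab}{c},\ b,\ \frac{ab}{1-c}\Big),\qquad \beta=\Big(b,\ \frac{ab}{c},\ a,\ \frac{ab}{1-c}\Big), \tag{8}$$

$$a=t_1t_2,\qquad b=t_3t_4,\qquad c=t_2t_4. \tag{9}$$

Note that $\alpha_2=t_1t_3$. Throughout, *small* parameters are positive, rational and below a threshold, which we may lower finitely many times.

For small $t$ the diagonal blocks are positive, and (6) holds with the vector $(a\phi,a\phi,b\phi,b\phi)$. Thus $Q(t)$ is a pattern. We give it the data $u=1$ on copy $2$ and $u=0$ on the other copies.

We call the set $a=b$ the *diagonal*. There $\alpha=\beta$, so each block row of (7) sums to $Q_0$. Hence **on the diagonal, every copy has the weights $h^0$**.

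**Lemma 6.** *As $\delta\to0$, the average on the network given by Lemma 2 tends to $0$ for $t=(\delta,\delta,\delta,\delta)$ and to $1$ for $t=(\delta^4,\delta,\delta,\delta)$.*

*Proof.* Write the left vector of $Q(t)$ as $(p_1,\dots,p_4)$, and put $\pi_\nu=p_\nu^TD\phi$. The number of agents in copy $\nu$ is proportional to $p_\nu^T\mathbf 1$, which is within a fixed factor of $\pi_\nu$.

Multiplying block $\nu$ of $p^TQ=p^TD$ by $\phi$ gives $\beta_\nu\pi_\nu=\alpha_{\nu+1}\pi_{\nu+1}$. Therefore $\pi$ is proportional to $(b,\ bc/a,\ b,\ 1-c)$. The entry $bc/a=t_3t_4^2/t_1$ equals $\delta^2$ in the first case and $1/\delta$ in the second. ∎

**The observers.** Add one new node for each node of the ring, with the same type. Let $G$ be a square matrix of independent small parameters indexed by the new nodes. Put

$$\hat Q=\begin{pmatrix}Q(t)&0\\(I-\Gamma)Q(t)&G\end{pmatrix},\qquad \Gamma={\rm diag}\big((G\mathbf 1)_i/d_i^{\rm in}\big).$$

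This matrix is reducible, but it is a limit of patterns, as we now check.

Its row sums are correct. If $\psi$ is the right vector of $Q(t)$, then

$$\hat\psi=\big(\psi,\ (D-G)^{-1}(I-\Gamma)Q(t)\psi\big)$$

is positive and rational, and $\hat Q\hat\psi=D\hat\psi$. Each row of $\hat Q$ is positive on a whole copy of the ring, where $\hat\psi$ is not constant. Hence each $d_i^{\rm out}\hat\psi_i/d_i^{\rm in}$ lies strictly between the smallest and the largest entry of $\hat\psi$. So there is a positive rational matrix $Q^+$ with $Q^+\mathbf 1=d^{\rm in}$ and $Q^+\hat\psi=D\hat\psi$. For rational $\epsilon\in(0,1)$, the matrix

$$\hat Q_\epsilon=(1-\epsilon)\hat Q+\epsilon Q^+$$

is a pattern.

**Two rings of functions.** Let $\mathcal O$ be the ring of real rational functions of $(t,G)$ that are regular at the origin. It is a unique factorization domain, and its *units* are the elements that are nonzero at the origin. Let

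$$\mathcal R=\mathcal O\big[1/(t_1t_2t_3t_4)\big].$$

Two rational functions that agree for all small parameters are equal.

**Lemma 7.** *An element of $\mathcal R$ that is bounded for small parameters belongs to $\mathcal O$.*

*Proof.* Otherwise it equals $f/t^\mu$, where $f\in\mathcal O$ and, for some $j$, we have $\mu_j>0$ and $t_j\nmid f$. The restriction of $f$ to $t_j=0$ is nonzero at some small values of the other parameters. Fix these values and let $t_j\to0$. The function is then unbounded. ∎

### D. The denominators on the ring

**Proposition 2.** *For small $t$, all limits of the algorithm on $Q(t)$ are given by elements of $\mathcal R$ that do not involve $G$.*

*Proof.* We prove the following by induction on $l$, for all small $(t,G)$.

- **(I1)** The first $l$ entries of the signature of $Q(t)$ agree with $\sigma$. The same holds for $\hat Q_\epsilon$ when $\epsilon$ is small enough, depending on $(t,G)$.
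- **(I2)** The limits of the first $l$ stages on $Q(t)$ are given by elements of $\mathcal R$ that do not involve $G$.
- **(I3)** As $\epsilon\to0$, the weights produced by these stages on $\hat Q_\epsilon$ converge. At the ring nodes they converge to the weights $h$ of $Q(t)$. At the observers they converge to a list $h'$ with entries in $\mathcal R$, and $h'=h$ at $G=0$.

There is nothing to prove for $l=0$. Assume these statements for $l-1$ and consider stage $l$.

**Step 1: The characteristic polynomial is regular for arbitrary gains.** Let $Z$ be a matrix of indeterminates, of the same size as $G$, and write

$$\det\big((1+s)I-M(Z,h')\big)=\sum_{k,\mu}f_{k\mu}\,s^kZ^\mu,\qquad f_{k\mu}\in\mathcal R.$$

Suppose $|Z_{ij}|\le G_{ij}$ for all $i,j$. Apply Lemma 3(i) to $\hat Q_\epsilon$, with gains $(1-\epsilon)Z$ among the observers and zero elsewhere. Letting $\epsilon\to0$ gives $\rho(M(Z,h'))\le1$.

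The coefficient of each $s^k$ is therefore bounded on this polydisc by a constant that depends only on the size of the matrix. Cauchy's estimate bounds $f_{k\mu}G^\mu$ by the same constant. By Lemma 7, $f_{k\mu}G^\mu\in\mathcal O$. No $t_j$ divides $G^\mu$, so $f_{k\mu}\in\mathcal O$. Setting $G=0$, we conclude that

$$\chi(s,Z):=\det\big((1+s)I-M(Z,h)\big)\quad\text{has all its coefficients in }\mathcal O. \tag{10}$$

The values of the $f_{k\mu}$ at the origin can be computed by setting $G=0$ and letting $t\to0$ along the diagonal, where the weights are $h^0$. In particular $\det(I-M(G,h'))$ lies in $\mathcal O$, and its value at the origin is $\prod_i\det(I-F(h_i^0))^4$. By Lemma 3(ii),

$$\det\big(I-M(G,h')\big)\quad\text{is a unit.} \tag{11}$$

Our aim in Steps 2–4 is to show that

$$[s^{\sigma_l}]\,\chi(s,Q(t))=\text{unit}\times\text{monomial in }t. \tag{12}$$

If $\sigma_l=0$, this follows from (10), since the value at the origin is $\det(I-M(Q_0,h^0))^4\ne0$. So assume in Steps 2–4 that $\sigma_l=1$.

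**Step 2: Factorization around the ring.** Let $\Delta_\nu(s)$ be the determinant of the diagonal block of $(1+s)I-M(Q(t),h)$ that belongs to copy $\nu$. Its coefficients lie in $\mathcal R$ and are bounded by Lemma 3(i). So they lie in $\mathcal O$.

Replace the four off-diagonal blocks in (7) by $\lambda_\nu Q_0$. Conjugating by a matrix that is scalar on each copy shows that $\chi$ depends on the $\lambda_\nu$ only through their product. By (10),

$$\chi(s,Q(t))=\prod_{\nu=1}^4\Delta_\nu(s)+\alpha_1\alpha_2\alpha_3\alpha_4\,\Xi(s),\qquad \Xi\in\mathcal O[s]. \tag{13}$$

By (I1) and the minimality of $\sigma$, stage $l$ has the eigenvalue $1$ on $Q(t)$ for all small $t$. Thus $\chi(0,Q(t))=0$, that is,

$$\prod_\nu\Delta_\nu(0)=-\alpha_1\alpha_2\alpha_3\alpha_4\,\Xi(0). \tag{14}$$

On the diagonal we have $\Delta_\nu(s)=\chi_0(s,1-\alpha_\nu)$, where $\chi_0$ is the polynomial of Lemma 3(iii) for $Q_0$. That lemma has two consequences. First, each $\Delta_\nu'(0)$ is a unit. Second, $\Delta_\nu(0)/\alpha_\nu$ has a finite nonzero limit as $t\to0$ along the diagonal.

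By (14), $\Xi(0)$ is then a unit. The right side of (14) is thus a unit times a monomial in $t$. Unique factorization gives

$$\Delta_\nu(0)=\text{unit}\times m_\nu,$$

where each $m_\nu$ is a monomial in $t$ with nonnegative exponents.

**Step 3: The four monomials.** Consider a Laurent monomial $t^\mu$ that has a finite nonzero limit along the diagonal. Take $t_j=\delta^{k_j}$, with positive integers satisfying $k_1+k_2=k_3+k_4$. Then $\mu^Tk=0$ for all such $k$, so $\mu$ is an integer multiple of $(1,1,-1,-1)$. In other words, $t^\mu$ is a power of $a/b$.

It follows that, for some integers $q_\nu$,

$$m_1=a\,(a/b)^{q_1},\quad m_2=t_1t_3\,(a/b)^{q_2},\quad m_3=b\,(a/b)^{q_3},\quad m_4=ab\,(a/b)^{q_4}.$$

Since the exponents are nonnegative, $m_1,m_3\in\{a,b\}$. The exponents of $t_2$ and $t_4$ in $m_2$ are $q_2$ and $-q_2$, so $m_2=t_1t_3$.

To find $q_4$ we use a symmetry. The functions $a,b,c$ are algebraically independent, and the entries of $Q(t)$ lie in the field $\mathbb R(a,b,c)$. The weights are obtained from these entries by applying the second expression in (5) with $r=\sigma_1,\sigma_2,\dots$ in turn. The denominators are nonzero by (I1). Hence the weights and the $\Delta_\nu(0)$ also lie in this field.

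These formulas commute with relabelling the nodes and with automorphisms of the field over $\mathbb R$. By (8), the automorphism $(a,b,c)\mapsto(b,a,1-c)$ acts on $Q(t)$ as the relabelling $\nu\mapsto\nu+2$. The weights do not depend on the data. Therefore, as an identity of rational functions,

$$\Delta_4(0)(a,b,c)=\Delta_2(0)(b,a,1-c). \tag{15}$$

For a nonzero $f\in\mathbb R(a,b,c)$, the order of vanishing along $a=0$ equals the order along $t_1=0$ after the substitution (9). This is because $b=t_3t_4$ and $c=t_2t_4$ remain algebraically independent on $t_1=0$. In the same way, the order along $b=0$ equals the order along $t_3=0$. By (15),

$$1+q_4={\rm ord}_{t_1}\Delta_4(0)={\rm ord}_a\Delta_4(0)={\rm ord}_b\Delta_2(0)={\rm ord}_{t_3}\Delta_2(0)=1 .$$

Thus $m_4=t_1t_2t_3t_4$.

**Step 4: The new denominator.** Differentiate (13) at $s=0$ and use (14). This gives

$$\frac{[s^1]\,\chi(s,Q(t))}{\Delta_1(0)\Delta_2(0)\Delta_3(0)}
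=\Delta_4'(0)+\sum_{\nu=1}^3\Delta_\nu'(0)\frac{\Delta_4(0)}{\Delta_\nu(0)}-\Delta_4(0)\frac{\Xi'(0)}{\Xi(0)} .$$

By Step 3, each of $m_1,m_2,m_3$ is a proper divisor of $m_4$. So every term on the right lies in $\mathcal O$, and all but the first vanish at the origin. The first is a unit. This proves (12).

**Step 5: Completing the induction.** For either value of $\sigma_l$, the eigenvalue $1$ has multiplicity exactly $\sigma_l$ on $Q(t)$ for small $t$. By (5) and (12), the new limit $\xi$ has entries in $\mathcal R$. This proves (I2) and the first part of (I1).

As $\epsilon\to0$, the stage-$l$ matrix of $\hat Q_\epsilon$ tends to a block lower triangular matrix with diagonal blocks $M(Q(t),h)$ and $M(G,h')$. By (11), its eigenvalue $1$ has multiplicity $\sigma_l$. Lemma 4 gives the rest of (I1).

For a data stage, (I3) is unchanged. For a weight stage, Lemma 4 shows that the new weights converge to the first expression in (5). By triangularity its ring part is $\xi$, and its observer part $\xi'$ solves

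$$\big[(I-M(G,h'))\xi'\big]_i=g(h_i')+(1-\Gamma_{ii})\sum_jQ_{ij}(t)H(h_i',h_j)\,\xi_j .$$

By (11), $\xi'$ has entries in $\mathcal R$. At $G=0$ this system becomes

$$(I-F(h_i))\,\xi_i'=g(h_i)+\sum_jQ_{ij}(t)H(h_i,h_j)\,\xi_j .$$

Its solution is unique by (11), and $\xi$ is a solution because it is a fixed point of (1). Hence $\xi'=\xi$ at $G=0$, which proves (I3). ∎

### E. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix a node of the ring. By Proposition 2, its output $o(t)$ lies in $\mathcal R$. By Lemma 2, $o(t)$ is also the output of an agent in a network of the required class with binary data.

If $o(t)$ is unbounded for small $t$, so is its error. Otherwise $o\in\mathcal O$ by Lemma 7, so $o(t)\to o(0)$ as $t\to0$. Along the two curves of Lemma 6 the error tends to $|o(0)|$ and to $|o(0)-1|$. One of these is at least $1/2$. ∎

*Proof of Corollary 1.* In each case we obtain an exact averaging algorithm that contradicts Theorem 1. The stages added below preserve scale invariance.

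1. Append the data stage of (2). Its powers converge to a matrix of rank one, so it satisfies Assumption 1. Its limit is $\bar u\mathbf 1$.

2. Add the weight stage $y^{k+1}=Py^k$ with $y^0=\mathbf 1$, and the data stage $z^{k+1}=Pz^k$ with $z^0=u$. Since $P$ is primitive and column-stochastic, they satisfy Assumption 1, and $0<y_i^\infty\le n$ and $z^\infty=\bar u\,y^\infty$. Now append $\xi_i^{k+1}=(1-v_iy_i^\infty)\xi_i^k+v_iz_i^\infty$. Its eigenvalues lie in $[0,1)$ and its limit is $\bar u\mathbf 1$.

3. The minimizer of (P1) is $\bar u$. ∎

### F. Proof of Theorem 2

Put $\theta_i^k=v_i^ky_i^k$. Then (3) reads

$$x_i^{k+1}-\bar u=(1-\theta_i^k)(x_i^k-\bar u)+\theta_i^k\,(z_i^k/y_i^k-\bar u). \tag{16}$$

(a) All degrees lie in $[1,2]$, so the row sums of $P$ lie in $[3/4,3/2]$. Thus $\frac34y^0\le y^1\le\frac32y^0$ entrywise. Multiplying by the nonnegative matrix $P^k$ gives $\frac34y^k\le y^{k+1}\le\frac32y^k$.

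We have $\theta_i^0=1$ and

$$\theta_i^{k+1}=\theta_i^k(2-\theta_i^k)\,y_i^{k+1}/y_i^k .$$

If $\theta_i^k\in[1/2,3/2]$, then $\theta_i^k(2-\theta_i^k)\in[3/4,1]$, and so $\theta_i^{k+1}\in[9/16,3/2]$. Hence $\theta_i^k\in[1/2,3/2]$ for all $k$, and (16) gives the claim.

(b) The sequence $\tau_k$ is positive and decreases to $0$. Also $1/\tau_{k+1}=1/\tau_k+1/(1-\tau_k)\le1/\tau_k+2$, so $\sum_k\tau_k=\infty$.

We have $y_i^k\to y_i^\infty>0$. The error $\delta_k=v_i^k-1/y_i^\infty$ satisfies

$$\delta_{k+1}=(1-\tau_ky_i^k)\,\delta_k+\tau_ky_i^k\Big(\frac1{y_i^k}-\frac1{y_i^\infty}\Big).$$

For large $k$ this is a convex combination of $\delta_k$ and a sequence that tends to zero. Since $\sum_k\tau_ky_i^k=\infty$, it follows that $\delta_k\to0$, and hence $\theta_i^k\to1$.

For large $k$, (16) therefore gives $|x_i^{k+1}-\bar u|\le\frac\lambda2|x_i^k-\bar u|+2e_k$. If $e_k=O(\lambda^k)$, this implies $|x_i^k-\bar u|=O(\lambda^k)$. ∎
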